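\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{votingrule}{Voting Rule}
\newcommand{\voters}{\mathcal{V}}
\newcommand{\cands}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\title{Voter Passion and the Ideal Candidate:\\ Sharp Tradeoffs in Metric Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and candidates lie in an unknown metric space, and the \emph{ideal candidate} is the point with the least total distance to the voters, whether or not anyone is running there. A voting rule is $\lambda$-bounded if its winner costs at most as much as the best available candidate plus $\lambda$ times the cost of the ideal one. We ask how small $\lambda$ can be when voters report preference strengths, that is, ratios of their distances. Known results give $\lambda=2$ from rankings alone. We prove that no finite set of strength thresholds improves on this, even with randomization. With exact strengths, the optimal deterministic value is $1$, for any number of candidates. Randomization lowers it to $1/2$, which is again optimal, if there are two candidates or if every candidate costs at least $16$ times as much as the ideal one. Finally, if a small additional relative error $\varepsilon$ is allowed, then for fixed $\lambda\in(1,3/2]$ the number of thresholds a deterministic rule needs is $\Theta(\log(1/\varepsilon))$, regardless of the number of candidates.
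\end{abstract}

\section{Introduction}
Voters often complain that nobody on the ballot speaks for them. In the spatial model, this is an electorate whose members are much closer to each other than to any candidate. The usual measure of a voting rule, its \emph{distortion} \cite{ABEPS}, says little about such elections. Being within a factor of $3$ of the best candidate is a weak promise when the best candidate is already very costly. We should expect more, since voters who largely agree ought to be able to find the least bad option.

Abramowitz, Anshelevich, and Zhu \cite{AAZ} gave guarantees of this kind in their study of preference strengths. They showed that the loss of certain rules, relative to the best candidate, is at most a constant $\lambda$ times the cost of the \emph{ideal candidate}, the best point in the whole space. That cost depends only on how spread out the voters are. Their bounds have a curious feature. Preference strengths greatly reduce the distortion of their rules, but not the constant $\lambda$: for multiple candidates they obtain $\lambda=4$ from rankings, $4$ from rankings and a strength threshold, and $2+2\sqrt2$ from exact strengths.

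This paper asks whether knowing voter passion helps against the ideal candidate at all, and if so, by how much and at what precision.

\subsubsection*{Model and Notation}
We use the model of \cite{AAZ}. The voters $\voters=\{1,\dots,n\}$ and a finite set $\cands$ of at least two candidates are located in a metric space with unknown metric $d$. The candidates occupy distinct points; voters may be anywhere. The social cost of a point $Z$ is $SC(Z)=\sum_i d(i,Z)$. If voter $i$ prefers $X$ to $Y$, then $d(i,X)\le d(i,Y)$, and the \emph{strength} of her preference is $d(i,Y)/d(i,X)\in[1,\infty]$.

With \emph{exact strengths}, a rule sees every voter's preference and its strength for every pair of candidates. With \emph{thresholds} $1\le\tau_1<\dots<\tau_k$, common to all voters, it sees the preference and the largest threshold that the strength reaches, and sees nothing if the strength is below $\tau_1$. Rankings correspond to the single threshold $1$.

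Throughout, $P$ is the winner, $Q$ is a candidate of minimum social cost, and the ideal candidate $Z^*$ is a point of minimum social cost. The following extends a definition made in \cite{AAZ} for pairwise majority rules.

\begin{definition}
A voting rule is \emph{$\lambda$-bounded} if, for every instance and every point $Z$,
\[ \E[SC(P)]\le SC(Q)+\lambda\, SC(Z). \]
It is \emph{$(\lambda,\varepsilon)$-bounded} if this holds with $(1+\varepsilon)SC(Q)$ in place of $SC(Q)$.
\end{definition}

On an instance $I$, the distortion is $\delta_I=\E[SC(P)]/SC(Q)$ and the \emph{ideal candidate distortion} is $\Delta=\E[SC(P)]/SC(Z^*)$. When these are finite and $\delta_I>1$, the displayed inequality for $Z^*$ is equivalent to
\[ \Delta\le\frac{\lambda\,\delta_I}{\delta_I-1}. \]
The best $\lambda$ is therefore the sharp constant in the tradeoff between $\delta_I$ and $\Delta$ studied in \cite{AAZ}.

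\subsubsection*{Our Contributions}
The bound to beat is $\lambda=2$, which follows for any number of candidates from the later work of Gkatzelis, Halpern, and Shah \cite{GHS} on rankings. We know of no smaller earlier bound from preference strengths, even for two candidates. Table~\ref{tab} summarizes our results.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Optimal $\lambda$ & Two Candidates & Multiple Candidates\\ \hline
Rankings and finitely many thresholds & $2$ & $2$\\ \hline
Exact strengths, deterministic & $1$ & $1$\\ \hline
Exact strengths, randomized & $1/2$ & $1/2$ when $SC(Q)\ge16\,SC(Z^*)$\\ \hline
\end{tabular}
\caption{Every entry is both an upper and a lower bound. The first row applies with or without randomization, and its upper bound follows from \cite{GHS}.}
\label{tab}
\end{table}

In Section~\ref{sec:lb} we show that no finite set of thresholds gives $\lambda<2$. This contrasts with ordinary distortion, for which a single threshold already gives a large improvement \cite{AAZ}. In Section~\ref{sec:det} we show that exact strengths give $\lambda=1$ by a very simple rule: divide each voter's costs by her cost for her least favorite candidate, and minimize the sum. For example, a winner with $\delta_I=3/2$ is then within a factor of $3$ of the ideal candidate. The corresponding factor is $6$ for \cite{GHS}, and about $14.5$ for the exact-strength rule of \cite{AAZ}.

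Section~\ref{sec:rand} contains our main technical argument, which shows that randomization halves the constant once more. For two candidates this holds on all instances. For multiple candidates we give a single rule which is always $1$-bounded and achieves $1/2$ whenever $SC(Q)\ge16\,SC(Z^*)$. On every instance it therefore satisfies
\[ \Delta\le\max\Big\{17,\ \frac{\delta_I}{2(\delta_I-1)}\Big\}. \]
The constant $1/2$ is optimal under the same restriction. We do not know whether the restriction can be removed.

Section~\ref{sec:thr} explains the jump between the first two rows of the table. For $0<\gamma\le1/2$ and $0<\varepsilon\le(\gamma/16)^4$, we show that $\Theta(\gamma^{-1}\log(1/\varepsilon))$ thresholds are necessary and sufficient for a deterministic $(1+\gamma,\varepsilon)$-bounded rule, whatever the numbers of voters and candidates it must handle.

\section{Related Work and Discussion}
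Distortion is due to Procaccia and Rosenschein \cite{PR}, and its metric version to Anshelevich et al.\ \cite{ABEPS}. For rankings, the optimal deterministic distortion is $3$ \cite{GHS,KK}, and randomized rules do better \cite{CRWW,Cai}. Abbaszadeh et al.\ \cite{AALS} study rankings in which voters mark strong preferences between consecutive candidates, and Anshelevich et al.\ \cite{AFJV} study threshold approvals. These works measure the winner against the best candidate. A constant distortion greater than $1$ does not by itself give any finite $\lambda$, because $SC(Z^*)$ can be arbitrarily smaller than $SC(Q)$. We make no attempt here to optimize worst-case distortion.

The closest work is \cite{AAZ}, which introduced ideal candidate distortion and proved upper bounds on it, building on a lemma of Goel, Krishnaswamy, and Munagala \cite{GKM} that pairwise majority is $2$-bounded. For multiple candidates, \cite{AAZ} passes through the uncovered set, which doubles $\lambda$. We avoid this loss by comparing all candidates on one scale. Cheng, Dughmi, and Kempe \cite{CDK} also use the best point of the space, as a tool for bounding the cost of the best candidate.

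Several of our ingredients are familiar. Normalizing each voter before summing is the idea of relative utilitarianism \cite{DM}, although that rule also sends each voter's favorite to zero cost, and so discards the information we need. Our two-candidate lottery is a weighted form of the proportional-to-squares rule analyzed by Anshelevich and Postl \cite{AP}. Our covariance estimate in Section~\ref{sec:rand} is in the spirit of Gr\"uss's inequality. Geometrically spaced thresholds are standard in work on cardinal queries \cite{ABFV}. Like the lower bounds of \cite{AAZ}, ours use the fact that one strength corresponds to two positions on a line.

\section{Preliminaries and Lower Bounds}\label{sec:lb}
Once a point $Z$ is fixed, we write $z_i=d(i,Z)$. We first record what rankings achieve. Gkatzelis, Halpern, and Shah \cite{GHS} prove that every profile of rankings has a candidate $P$ and a permutation $\sigma$ of the voters such that each voter $i$ weakly prefers $P$ to the favorite candidate of $\sigma(i)$. Their distortion argument works verbatim with an arbitrary point $Z$: it gives $d(i,P)\le z_i+z_{\sigma(i)}+d(\sigma(i),Q)$. Summing over $i$ shows that electing $P$ is $2$-bounded.

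\subsection{Lower Bounds against the Ideal Candidate}
All our lower bounds come from one pair of instances with two candidates on a line. A majority with a faint preference may be standing between the candidates, where the choice hardly matters to it. It may also be very far away, where it has as much at stake as anyone. For $0<x<1$, let $\alpha(x)=\frac{1+x}{1-x}$.

\begin{lemma}\label{lem:lb}
Let $0<a\le b<1$, and suppose that the strengths $\alpha(a)$ and $\alpha(b)$ produce the same report. For $a<f<1$, put
\[ L_1=\frac{2(1-a/f)}{1+a},\qquad L_2=\frac{2b(1-f)}{f(1+b)}. \]
Every $(\lambda,\varepsilon)$-bounded rule satisfies $\lambda+\varepsilon/f\ge(1/L_1+1/L_2)^{-1}$. If the rule is deterministic, then $\lambda+\varepsilon/f\ge\min\{L_1,L_2\}$.
\end{lemma}

\begin{proof}
By continuity we may assume that $f$ is rational. Place candidate $X$ at $0$ and candidate $Y$ at $1$. Put $fN$ voters at $X$, and $N$ voters at a point $Z$.

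In the \emph{near} instance, $Z=\frac{1+a}{2}$. The $N$ voters prefer $Y$ with strength $\alpha(a)$, and
\[ SC(Y)-SC(X)=(f-a)N=L_1\,SC(Z). \]
In the \emph{far} instance, $Z=\frac{1+b}{2b}$. They prefer $Y$ with strength $\alpha(b)$, and
\[ SC(X)-SC(Y)=(1-f)N=L_2\,SC(Z). \]
In both instances $SC(Q)\le SC(X)=SC(Z)/f$, so the rule guarantees $\E[SC(P)]-SC(Q)\le(\lambda+\varepsilon/f)SC(Z)$. The reports are identical, so it elects $Y$ with the same probability $p$ in both. Hence $\lambda+\varepsilon/f\ge\max\{pL_1,(1-p)L_2\}$, which gives both claims.
\end{proof}

\begin{theorem}\label{thm:lbfinite}
For any finite set of thresholds and any $\lambda<2$, no rule, deterministic or randomized, is $\lambda$-bounded.
\end{theorem}

\begin{proof}
For small $b$ there is no threshold in $(1,\alpha(b)]$. Apply Lemma~\ref{lem:lb} with $f=b^2$, $a=b^3$, and $\varepsilon=0$. As $b\to0$, we have $L_1\to2$ and $L_2\to\infty$.
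\end{proof}

\begin{theorem}\label{thm:lbexact}
With exact strengths, no deterministic rule is $\lambda$-bounded for $\lambda<1$, and no randomized rule is $\lambda$-bounded for $\lambda<1/2$. For every constant $K$, this remains true if the guarantee is required only on instances with $SC(Q)\ge K\cdot SC(Z^*)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lb} with $a=b$ rational, $f=2a$, and $\varepsilon=0$. As $a\to0$, both $L_1$ and $L_2$ tend to $1$. The point $Z$ is the median voter's location, so it is ideal, and $SC(Q)/SC(Z)\to\infty$ in both instances.
\end{proof}

\section{Deterministic Rules with Exact Preference Strengths}\label{sec:det}
For a set $A$ of at least two candidates, a point $x$, a voter $i$, and a candidate $X\in A$, define
\[ M_A(x)=\max_{Y\in A}d(x,Y)>0,\qquad u_i^A(X)=\frac{d(i,X)}{M_A(i)}\in[0,1]. \]
Exact strengths determine $u_i^A$, but not the scale $M_A(i)$. The useful property of this particular scale is that it is $1$-Lipschitz:
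\begin{equation}\label{eq:lip}
|M_A(i)-M_A(Z)|\le z_i .
\end{equation}
We may therefore act as though every voter had the scale of the ideal candidate, and charge each voter's error to her distance from that point.

\begin{lemma}\label{lem:key}
For all $X,Y\in A$ and every point $Z$,
\[ SC(X)-SC(Y)\le M_A(Z)\sum_i\big(u_i^A(X)-u_i^A(Y)\big)+SC(Z). \]
\end{lemma}

\begin{proof}
Let $g_i=u_i^A(X)-u_i^A(Y)$, so $|g_i|\le1$. By \eqref{eq:lip}, we have $d(i,X)-d(i,Y)=M_A(i)g_i\le M_A(Z)g_i+z_i$. Sum over the voters.
\end{proof}

\begin{votingrule}\label{rule:det}
Give each candidate $X$ the score $\sum_i u_i^{\cands}(X)$. Elect a candidate with the smallest score.
\end{votingrule}

\begin{theorem}\label{thm:det}
If the score of $X$ is at most the score of $Y$, then $SC(X)\le SC(Y)+SC(Z)$ for every point $Z$. In particular, Voting Rule~\ref{rule:det} is $1$-bounded for any number of candidates, which is optimal among deterministic rules.
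\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:key} with $A=\cands$. Optimality is Theorem~\ref{thm:lbexact}.
\end{proof}

Taking $Z=Q$ recovers the distortion bound of $2$ from \cite{AAZ}. For two candidates, Voting Rule~\ref{rule:det} is the weighted majority rule in which a preference of strength $\alpha$ has \emph{weight} $1-1/\alpha$. We use these weights in the rest of the paper.

\section{Randomized Rules with Exact Preference Strengths}\label{sec:rand}

\subsection{Two Candidates}

\begin{votingrule}\label{rule:two}
Given two candidates $X$ and $Y$, let $W_X$ and $W_Y$ be the total weights of their supporters. Elect $X$ with probability $W_X^2/(W_X^2+W_Y^2)$, and $Y$ otherwise. If both totals are zero, elect either one.
\end{votingrule}

\begin{theorem}\label{thm:two}
With two candidates, Voting Rule~\ref{rule:two} is $\frac12$-bounded, and this is optimal.
\end{theorem}

\begin{proof}
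Let $X$ be the candidate other than $Q$. If $W_X=0$ or $W_Q=0$, the rule elects an optimal candidate. Otherwise let $\theta=W_Q/W_X$ and $\mu=(1+\theta^2)/2\ge\theta$. Since $X$ is elected with probability $1/(2\mu)$, we must show that $SC(X)-SC(Q)\le\mu\,SC(Z)$.

Let $i$ range over the voters who strictly prefer $Q$, and $j$ over those who strictly prefer $X$. Write $w_i,w_j$ for their weights and $M_i,M_j$ for their larger costs. Their contributions to $SC(X)-SC(Q)$ are $w_iM_i$ and $-w_jM_j$. It suffices to find a number $K$ such that
\[ w_iM_i-\mu z_i\le Kw_i\quad\text{for all }i,\qquad -w_jM_j-\mu z_j\le-K\theta w_j\quad\text{for all }j, \]
because the right-hand sides sum to $K(W_Q-\theta W_X)=0$. Such a $K$ exists if every pair $i,j$ satisfies
\[ M_i\le\frac{M_j}{\theta}+\frac{\mu z_i}{w_i}+\frac{\mu z_j}{\theta w_j}. \]
Let $D=d(i,j)$. Since $z_i+z_j\ge D$, by linearity it is enough to check this for $(z_i,z_j)=(D,0)$ and $(0,D)$. The triangle inequality gives
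\[ w_iM_i+w_jM_j\le2D,\qquad w_iM_i\le d(X,Q)\le2M_j,\qquad M_i\le M_j+D. \]

\noindent\textbf{Case 1, $(z_i,z_j)=(D,0)$.} We have $w_iM_i^2\le2\min\{M_j,D\}(M_j+D)\le4M_jD$. As $\mu\ge\theta$, the AM--GM inequality gives $M_j/\theta+\mu D/w_i\ge2\sqrt{M_jD/w_i}\ge M_i$.

\medskip\noindent\textbf{Case 2, $(z_i,z_j)=(0,D)$.} If $M_i\ge M_j$, then $D\ge d(i,X)-d(j,X)=M_i-(1-w_j)M_j\ge w_jM_i$, so $\mu D/(\theta w_j)\ge M_i$. If $M_i<M_j$, we use $D\ge w_jM_j/2$ to obtain
\[ \frac{M_j}{\theta}+\frac{\mu D}{\theta w_j}\ge\frac{5+\theta^2}{4\theta}M_j\ge M_j>M_i. \]
Optimality is Theorem~\ref{thm:lbexact}.
\end{proof}

\subsection{Multiple Candidates}
With more candidates we proceed in two steps. We give a condition on a set of candidates, checkable from the ballots, under which the set has a good lottery. We then show that the leading candidates under Voting Rule~\ref{rule:det} meet this condition when all candidates are far from ideal.

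\begin{definition}
For a set $A$ of at least two candidates, let $r_i=1-\min_{X\in A}u_i^A(X)$. Voter $i$ is \emph{passionate} about $A$ if $r_i>1/2$, that is, if one of her preferences within $A$ has strength greater than $2$. Otherwise she is \emph{mild}. The set $A$ is \emph{calm} if
\[ \sum_{j\text{ mild}}\Big(\frac12-r_j\Big)\ \ge\ \big|\{i: i\text{ is passionate}\}\big|. \]
Sets consisting of a single candidate are also calm.
\end{definition}

\begin{theorem}\label{thm:calm}
Given the exact strengths, every calm set $A$ has a lottery $\pi$ such that
\[ \E_{X\sim\pi}[SC(X)]\le\min_{Y\in A}SC(Y)+\tfrac12SC(Z) \]
for every metric consistent with these strengths and every point $Z$.
\end{theorem}

\begin{proof}
\emph{Main idea.} We let an adversary pick a random metric, and answer with the best candidate of an independent copy. A voter's expected loss is then a covariance between her scale and her normalized cost for the best candidate. We would like to bound it by half her expected distance to $Z$. For a passionate voter this can fail, but the failure is controlled by how much the distance from $Z$ to her favorite candidate fluctuates. Such fluctuation forces $Z$ away from every mild voter, and mild voters have room to spare.

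\medskip
Assume $|A|\ge2$, and write $u_i=u_i^A$. A \emph{scenario} is a consistent metric together with a point $Z$, scaled so that $M_A(Z)=1$. In a scenario, let $s_i=M_A(i)$ and let $Q_A$ be a best candidate in $A$. Then $d(i,X)=s_iu_i(X)$ for $X\in A$, where $u_i$ is the same in all scenarios, and $|s_i-1|\le z_i$ by \eqref{eq:lip}.

The lotteries that satisfy the theorem in a given scenario form a closed subset of the simplex. By compactness it suffices to handle finitely many scenarios. By the minimax theorem, it then suffices to fix a distribution over them and find a lottery which satisfies the inequality on average. From now on, $\E$ refers to this distribution.

Let $\pi$ be the distribution of $Q_A$, and put $\xi_i=\E[u_i(Q_A)]-u_i(Q_A)$. Since $\E[\xi_i]=0$, the average amount by which the cost of $\pi$ exceeds that of $Q_A$ is
\[ \sum_i\E[s_i\xi_i]=\sum_i\E[(s_i-1)\xi_i]\le\sum_i\E\big[z_i|\xi_i|\big]. \]
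Setting $\omega_i=|\xi_i|-\frac12$, we must therefore prove that
\begin{equation}\label{eq:goal}
\sum_i\E[z_i\omega_i]\le0 .
\end{equation}
Every voter has $|\xi_i|\le r_i$. For a mild voter $j$ this gives
\begin{equation}\label{eq:mild}
\E[z_j\omega_j]\le-\big(\tfrac12-r_j\big)\E[z_j].
\end{equation}
The next two lemmas deal with a passionate voter $i$. Write $r=r_i$, $t=1-r<\frac12$, $\omega=\omega_i$, and $\omega^+=\max\{\omega,0\}$.

\begin{lemma}\label{lem:moments}
$\E[\omega]\le-\dfrac t2$ and $\E[\omega^+]\le\dfrac{(1/2-t)^2}{4(1-t)}$.
\end{lemma}

\begin{proof}
Both $\omega$ and $\omega^+$ are convex functions of $u_i(Q_A)\in[t,1]$. Their expectations can only increase if we replace this variable by one with the same mean that takes only the values $t$ and $1$. Let $p\le\frac12$ be the probability of the rarer value. Then $|\xi_i|$ equals $r(1-p)$ with probability $p$, and equals $rp\le\frac12$ otherwise. Hence $\E|\xi_i|=2rp(1-p)\le r/2$, which is the first claim. The second follows from $p\big(r-\frac12-rp\big)\le(r-\frac12)^2/(4r)$.
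\end{proof}

\begin{lemma}\label{lem:passionate}
$\E[z_i\omega]\le\E[z_j]$ for every mild voter $j$.
\end{lemma}

\begin{proof}
Let $F$ be a favorite candidate of $i$ in $A$, so $u_i(F)=t$. Let $y=d(Z,F)$, which is random, and let $y_0=u_j(F)$, which is a constant. Since $j$ is mild, $y_0\ge\frac12$. Moreover,
\[ |y-y_0|\le|y-d(j,F)|+|s_j-1|\,y_0\le2z_j. \]
The triangle inequality also gives $|z_i-y|\le d(i,F)=s_it\le(1+z_i)t$, that is,
\[ \frac{y-t}{1+t}\le z_i\le\frac{y+t}{1-t}. \]
Define the positive constants $z_-=\frac{y_0-t}{1+t}$ and $z_+=\frac{y_0+t}{1-t}$. The last two displays imply
\[ z_--2z_j\le z_i\le z_++\frac{2z_j}{r}. \]
When $\omega\ge0$, we use the upper bound together with $\omega/r\le(r-\frac12)/r\le\frac12$. When $\omega<0$, we use the lower bound together with $|\omega|\le\frac12$. In both cases,
\[ z_i\omega\le z_-\,\omega+(z_+-z_-)\,\omega^++z_j. \]
It remains to show that the first two terms have nonpositive total expectation. Since $z_+-z_-=\frac{2t(1+y_0)}{1-t^2}$, Lemma~\ref{lem:moments} bounds this expectation by
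\[ \frac{t}{2(1+t)}\left[(1+y_0)\Big(\frac{1/2-t}{1-t}\Big)^2-(y_0-t)\right]. \]
The bracket is decreasing in $y_0$. At $y_0=\frac12$ it equals
\[ -\frac{(1/2-t)\,(t^2-t/2+1/4)}{(1-t)^2}<0. \qedhere \]
\end{proof}

A calm set has at least one mild voter. Let $e$ be the smallest value of $\E[z_j]$ among the mild voters. By Lemma~\ref{lem:passionate}, each passionate voter contributes at most $e$ to the sum in \eqref{eq:goal}. By \eqref{eq:mild}, each mild voter $j$ contributes at most $-(\frac12-r_j)e$. Since $A$ is calm, the total is at most zero.
\end{proof}

Note that Theorem~\ref{thm:calm} covers all consistent metrics, including those in which the voters are widely scattered. The following rule thus needs no knowledge of $SC(Z^*)$.

\begin{votingrule}\label{rule:rand}
List the candidates in nondecreasing order of their scores under Voting Rule~\ref{rule:det}. Let $A$ be the longest prefix of this list which is calm. Draw the winner from a lottery on $A$ given by Theorem~\ref{thm:calm}.
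\end{votingrule}

\begin{theorem}\label{thm:rand}
For any number of candidates, Voting Rule~\ref{rule:rand} is $1$-bounded. Moreover, for every point $Z$ with $SC(Q)\ge16\,SC(Z)$,
\[ \E[SC(P)]\le SC(Q)+\tfrac12SC(Z). \]
No rule satisfies the second guarantee with a constant smaller than $\frac12$.
\end{theorem}

\begin{proof}
If $Q\in A$, then Theorem~\ref{thm:calm} gives the displayed bound for every $Z$. If $Q\notin A$, then every member of $A$ precedes $Q$ in the list, and so costs at most $SC(Q)+SC(Z)$ by Theorem~\ref{thm:det}. Thus the rule is $1$-bounded.

Now let $S=SC(Z)\le SC(Q)/16$. It suffices to show that the prefix $B$ ending with $Q$ is calm, since then $Q\in A$. Assume $|B|\ge2$. For $X\in B$, Theorem~\ref{thm:det} gives $SC(Q)\le SC(X)\le SC(Q)+S$, and the triangle inequality gives $|n\,d(Z,X)-SC(X)|\le S$. Hence
\[ \frac{SC(Q)-S}{n}\le d(Z,X)\le\frac{SC(Q)+2S}{n}. \]
The upper bound is positive because $B$ contains two distinct points. Rescale the metric so that it equals $1$. Then $S\le n/18$, and the lower bound is $1-3S/n\ge5/6$. The costs of voter $i$ on $B$ lie between $5/6-z_i$ and $1+z_i$, so with respect to $B$,
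\[ r_i\le\frac{1/6+2z_i}{1+z_i}. \]
If $i$ is mild, then $\frac12-r_i\ge\frac13-2z_i\ge\frac13-6z_i$. If $i$ is passionate, then $z_i>\frac29$, and so $-1\ge\frac13-6z_i$. Summing over all voters,
\[ \sum_{j\text{ mild}}\Big(\frac12-r_j\Big)-\big|\{i:i\text{ is passionate}\}\big|\ \ge\ \frac n3-6S\ \ge\ 0. \]
Thus $B$ is calm. Optimality is Theorem~\ref{thm:lbexact}.
\end{proof}

\begin{corollary}
On every instance with $\delta_I>1$, Voting Rule~\ref{rule:rand} has $\Delta\le\max\big\{17,\frac{\delta_I}{2(\delta_I-1)}\big\}$.
\end{corollary}

\begin{proof}
If $SC(Q)<16\,SC(Z^*)$, then $1$-boundedness gives $\Delta<17$. Otherwise apply the second guarantee of Theorem~\ref{thm:rand} to $Z^*$.
\end{proof}

\section{Approaching the Bound with General Thresholds}\label{sec:thr}
Exact strengths are an idealization, and Theorem~\ref{thm:lbfinite} says that finitely many thresholds cannot replace them. The instances behind that theorem, however, have distortion very close to $1$. If we forgive a relative error of $\varepsilon$, then logarithmically many thresholds recover almost all of the deterministic gain.

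\begin{theorem}\label{thm:thr}
Let $0<\gamma\le\frac12$ and $0<\varepsilon\le\frac12$.
\begin{enumerate}
\item[(a)] There is a set of $O(\gamma^{-1}\log(1/\varepsilon))$ thresholds with which a deterministic rule is $(1+\gamma,\varepsilon)$-bounded for all numbers of voters and candidates.
\item[(b)] If $\varepsilon\le(\gamma/16)^4$, then every deterministic $(1+\gamma,\varepsilon)$-bounded rule needs at least $\frac{\ln(1/\varepsilon)}{24\gamma}$ thresholds, even for two candidates on a line.
\end{enumerate}
\end{theorem}

\subsection{Multiple Candidates (given thresholds)}
Let $\rho=\gamma/210$ and $\varepsilon'=\varepsilon/30$. Our thresholds are $1$, $3$, and all numbers $1/(1-w)$ with $w=\varepsilon'(1+\rho)^l<1$ for an integer $l\ge0$. There are $O(\gamma^{-1}\log(1/\varepsilon))$ of them. If two strengths produce the same report, then their weights $w$ and $\hat w$ satisfy
\begin{equation}\label{eq:round}
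|w-\hat w|\le\rho w+\varepsilon'.
\end{equation}
Rounding errors are multiplied by $M_A(Z)$ in Lemma~\ref{lem:key}, so a single distant candidate could make them large. We remove such candidates first.

\begin{votingrule}\label{rule:thr}
Discard a candidate $X$ if, for some candidate $Y$, more than $2n/3$ voters prefer $Y$ to $X$ with strength at least $3$. Let $A$ be the set of remaining candidates. If $|A|=1$, elect its member. Otherwise choose for each voter any costs on $A$ that agree with her report, and apply Voting Rule~\ref{rule:det} to these costs.
\end{votingrule}

\begin{proof}[Proof of Theorem~\ref{thm:thr}(a)]
Fix a point $Z$, and write $S=SC(Z)$ and $R=SC(P)-SC(Q)$. We may assume that $S\le SC(Q)$, since otherwise the bound for the point $Q$ is stronger.

\begin{lemma}\label{lem:prune}
$Q\in A$, and $d(Z,X)\le14\,SC(Q)/n$ for every $X\in A$.
\end{lemma}

\begin{proof}
A voter with $d(i,Q)\ge3d(i,Y)$ has $d(i,Q)-d(i,Y)\ge\frac12\big(d(i,Q)+d(i,Y)\big)\ge\frac12d(Q,Y)$. Every voter has $d(i,Q)-d(i,Y)\ge-d(Q,Y)$. If $Q$ were discarded because of $Y$, summing would give $SC(Q)>SC(Y)$, which is impossible.

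For $X\in A$ other than $Q$, at least $n/3$ voters have $d(i,X)<3d(i,Q)$, and hence $d(X,Q)\le4d(i,Q)$. Summing over them gives $d(X,Q)\le12\,SC(Q)/n$. Finally, $d(Z,Q)\le(S+SC(Q))/n\le2\,SC(Q)/n$.
\end{proof}

Assume $P\ne Q$, and let $w_i$ be the true weight of voter $i$'s preference between $P$ and $Q$.

\begin{lemma}\label{lem:weights}
$\frac{SC(Q)}{n}\sum_iw_i\le R+6S$.
\end{lemma}

\begin{proof}
Let $x_i=d(i,P)-d(i,Q)$ and $x_Z=d(Z,P)-d(Z,Q)$. Since $|x_i-x_Z|\le2z_i$ and $\sum_ix_i=R\ge0$, we have $n|x_Z|\le R+2S$, and therefore $\sum_i|x_i|\le R+4S$. Let $M=M_{\{P,Q\}}$. Then $w_iM(i)=|x_i|$, and
\[ SC(Q)/n\le M(Z)+S/n\le M(i)+z_i+S/n. \]
Multiplying by $w_i\le1$ gives $w_i\,SC(Q)/n\le|x_i|+z_i+S/n$. Sum over the voters.
\end{proof}

Let $u_i=u_i^A$ and $g_i=u_i(P)-u_i(Q)$. Use hats for the same quantities computed from the costs chosen by the rule, so that $\sum_i\hat g_i\le0$. For $X\in A$, the number $1-u_i(X)$ is the largest weight with which $i$ prefers $X$ to another member of $A$, or zero if there is no such member. Thus \eqref{eq:round} gives $|u_i(X)-\hat u_i(X)|\le\rho+\varepsilon'$.

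Let $X$ be whichever of $P$ and $Q$ voter $i$ reports as worse. Then $g_i=\pm w_iu_i(X)$ and $\hat g_i=\pm\hat w_i\hat u_i(X)$, with the same sign. Hence
\[ |g_i-\hat g_i|\le w_i|u_i(X)-\hat u_i(X)|+|w_i-\hat w_i|\le2\rho w_i+2\varepsilon'. \]
Combining this with Lemmas~\ref{lem:key}, \ref{lem:prune}, and \ref{lem:weights},
\[ R\le S+\frac{14\,SC(Q)}{n}\sum_i(2\rho w_i+2\varepsilon')\le S+28\rho(R+6S)+28\varepsilon'SC(Q). \]
Our parameters satisfy $1+168\rho\le(1+\gamma)(1-28\rho)$ and $28\varepsilon'\le\varepsilon(1-28\rho)$. Therefore $R\le(1+\gamma)S+\varepsilon\,SC(Q)$.
\end{proof}

\subsection{Choosing the Thresholds}
The lower bound shows where thresholds must be placed, as well as how many are needed.

\begin{proof}[Proof of Theorem~\ref{thm:thr}(b)]
Let $\kappa=1+12\gamma\le7$. We claim that for every $a\in[2\varepsilon/\gamma,\ \gamma/120]$ there is a threshold in $(\alpha(a),\alpha(\kappa a)]$. If not, apply Lemma~\ref{lem:lb} with $b=\kappa a$ and $f=(1+\kappa)a$. Since $\frac{2\kappa}{1+\kappa}\ge1+\frac32\gamma$ and $f+b\le15a$,
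\[ \min\{L_1,L_2\}=\frac{2\kappa}{1+\kappa}\cdot\frac{1-f}{1+b}\ge\Big(1+\frac{3\gamma}{2}\Big)(1-15a)\ge1+\frac{3\gamma}{2}-27a>1+\frac{5\gamma}{4}. \]
On the other hand, $1+\gamma+\varepsilon/f\le1+\gamma+\varepsilon/(2a)\le1+\frac54\gamma$. This contradicts the lemma and proves the claim.

The values $a=\kappa^l\cdot2\varepsilon/\gamma$ for $l=0,1,\dots$ give disjoint intervals. The number of thresholds is therefore at least
\[ \frac{\ln\big(\gamma^2/(240\varepsilon)\big)}{\ln\kappa}\ge\frac{\ln(1/\varepsilon)}{24\gamma}, \]
where we used $\ln\kappa\le12\gamma$ and $\gamma^2/240\ge\sqrt\varepsilon$.
\end{proof}

For ordinary distortion, the advice of \cite{AAZ} is to identify the voters whose strength exceeds about $2$. Against the ideal candidate, a ballot must also tell faint preferences apart from much fainter ones. A voter who is far from every candidate reports a strength close to $1$, even when she has a great deal at stake.

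\section{Conclusion}
Preference strengths do improve the tradeoff between distortion and ideal candidate distortion, but only when weak preferences are measured finely. The optimal constant is $2$ for rankings with any finite set of thresholds, and $1$ for deterministic rules with exact strengths. For randomized rules with exact strengths it is $1/2$, provided that there are two candidates or that all candidates cost at least $16$ times as much as the ideal one.

We have not determined the best randomized constant over all instances with more than two candidates. Our results place it between $1/2$ and $1$, and we conjecture that it is $1/2$. By Theorem~\ref{thm:rand}, the remaining difficulty lies in elections where some candidate is already within a constant factor of ideal.

\begin{thebibliography}{99}
\small
\bibitem{AALS} M. Abbaszadeh, A. Ansarifar, M. Latifian, and M. Seddighin. Metric distortion with preference intensities. arXiv:2601.02095, 2026.
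\bibitem{AAZ} B. Abramowitz, E. Anshelevich, and W. Zhu. Awareness of voter passion greatly improves the distortion of metric social choice. In \emph{WINE}, 2019. arXiv:1906.10562.
\bibitem{ABFV} G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, and A. A. Voudouris. Peeking behind the ordinal curtain: Improving distortion via cardinal queries. \emph{Artificial Intelligence}, 296, 2021.
\bibitem{ABEPS} E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron. Approximating optimal social choice under metric preferences. \emph{Artificial Intelligence}, 264, 2018.
\bibitem{AFJV} E. Anshelevich, A. Filos-Ratsikas, C. Jerrett, and A. A. Voudouris. Improved metric distortion via threshold approvals. In \emph{AAAI}, 2024.
\bibitem{AP} E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. \emph{Journal of Artificial Intelligence Research}, 58, 2017.
\bibitem{Cai} Z. Cai, F. Frank, J. Hastings, P. Ramakrishnan, K. Wang, and Q. Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.
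\bibitem{CRWW} M. Charikar, P. Ramakrishnan, K. Wang, and H. Wu. Breaking the metric voting distortion barrier. In \emph{SODA}, 2024.
\bibitem{CDK} Y. Cheng, S. Dughmi, and D. Kempe. On the distortion of voting with multiple representative candidates. In \emph{AAAI}, 2018.
\bibitem{DM} A. Dhillon and J.-F. Mertens. Relative utilitarianism. \emph{Econometrica}, 67(3), 1999.
\bibitem{GHS} V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. In \emph{FOCS}, 2020.
\bibitem{GKM} A. Goel, A. K. Krishnaswamy, and K. Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. In \emph{EC}, 2017.
\bibitem{KK} F. E. Kizilkaya and D. Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. In \emph{IJCAI}, 2022.
\bibitem{PR} A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. In \emph{Cooperative Information Agents}, 2006.
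\end{thebibliography}

\end{document}
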